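\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}

\newcommand{\ee}{\varepsilon}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Optimal cut directions for refitted STIT forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A stable under iteration (STIT) forest is an ensemble of random trees whose cuts have normals drawn from a distribution on the sphere. O'Reilly and Tran asked which distribution is best for a given regression or classification problem. We answer this for regression functions with jumps, when the leaf values are refitted jointly by ridge regression. First, we find the exact asymptotic risk for every bounded function of bounded variation. Second, we show that the optimal cuts follow the normals of the jump set, that the optimal constant is an affine surface area, and that a hold-out rule reaches it. Third, we prove that no linear estimator, and so no kernel ridge regression with any kernel, has a smaller constant in the local minimax sense. Finally, we obtain a dimension-free rate for polyhedral boundaries, and show that STIT features with a random intensity measure match the exponent of every linear method on any stationary random set of unknown scale.
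\end{abstract}

\maketitle

\section{Introduction}

The STIT process of Nagel and Weiss \cite{NW} splits $\RR^d$ recursively by random hyperplanes. Its law is fixed by a lifetime and by a distribution $\phi$ for the normals of the cuts. When $\phi$ sits on the coordinate axes, it is the Mondrian process \cite{RT}. O'Reilly and Tran \cite{OT} identified the kernels that STIT features approximate and proved that STIT forests are consistent. They closed by asking for the optimal cut directions for a given regression or classification problem, and by asking what a random intensity measure adds.

Much is now known about rates. Mondrian forests are minimax on H\"older classes \cite{MGS,CKU}, and for smoothness up to two so are STIT forests with any fixed $\phi$ \cite{OT2}. Such results cannot single out a choice of $\phi$. Oblique cuts do improve the rate in multi-index models \cite{O,BOX}, where the gain is realized by a Mondrian process after a linear change of variables. The stability of the zero cell in $\phi$ is studied in \cite{BOR}. A separate line of work fits all leaf values of a forest jointly instead of averaging the trees \cite{Ren,Balog}. For axis-aligned trees and targets of mixed smoothness this improves the rate; see Mahler \cite{Mahler} and the work discussed there. We know of no earlier result that determines an optimal $\phi$, or that compares a forest with all kernel methods at the level of constants.

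In this paper we do both. We consider regression functions $f$ with jumps, such as a class probability that changes across a decision boundary. Let $S_f$ be the distribution of the normals of the jump set, weighted by area and by the squared jump, and let $s_f$ be the density of its absolutely continuous part. Put $\alpha=1/(d+1)$. With $n$ uniformly placed observations and mean noise variance $\sigma^2$, the central quantity is
\begin{equation}\label{e:main}
c_d\Big(\frac{\sigma^2}{n}\Big)^{\alpha}\int_{\Sph}s_f(u)^{\frac{d}{d+1}}\,\dint u,
\qquad c_d:=\frac{\alpha\pi}{\sin\alpha\pi}\,(2\pi^2)^{\alpha-1}.
\end{equation}
For the indicator of a centrally symmetric convex body, the integral is its affine surface area.

Informally, our main results are as follows. Theorem \ref{thm:risk} gives the exact asymptotic risk of a refitted STIT forest for every $\phi$ and every bounded $f$ of bounded variation. The number of trees may grow arbitrarily slowly. Theorem \ref{thm:directions} shows that the optimal risk is \eqref{e:main}, and that it is approached by taking $\phi$ proportional to $S_f$, slightly smoothed if necessary. Corollary \ref{cor:holdout} reaches \eqref{e:main} with no knowledge of $f$. Theorem \ref{thm:linear} shows that \eqref{e:main} is also a lower bound for \emph{every} estimator that is linear in the responses, once $f$ is known only up to a translation and a small linear deformation. Thus, although STIT kernels form a small subclass of the positive definite kernels, nothing is lost by restricting to them on these problems.

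A second group of results covers the cases where \eqref{e:main} vanishes or is undefined. For polyhedral boundaries, Theorem \ref{thm:polytope} gives the rate $n^{-1/2+o(1)}$ in every dimension. For an arbitrary stationary random set of unknown scale, Theorem \ref{thm:universal} shows that a random intensity measure lets STIT features match the exponent of any linear method.

Several classical ideas enter the proofs. The link between a boundary and the tail of the spectrum is known as Porod's law; for rigorous versions in real space see \cite{Galerne,Pol}. That the spectral tail governs linear prediction is the theme of Stein's theory of kriging \cite{Stein}. Our optimization over $\phi$ is Lutwak's variational formula for affine surface area \cite{Lutwak}. Our results concern squared error and a uniform design. Optimality is always among linear methods, since nonlinear ones can be faster on piecewise smooth functions \cite{KT,IF}.

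\section{Stochastic geometry background}

Throughout, $d\ge2$, $V$ is volume, $\kappa_d$ is the volume of the unit ball, and $\dint u$ is surface measure on $\Sph$. The window $W$ is open, bounded and convex with $V(W)=1$. We write $\|\cdot\|$ for $L^2$ and operator norms, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\widehat h(\omega)=\int h(x)e^{-i\langle\omega,x\rangle}\dint x$.

\subsection{STIT cells and their kernels}

A \emph{directional distribution} is an even probability measure $\phi$ on $\Sph$ not concentrated on a great subsphere. Let $\Lambda$ be the measure $\dint\phi(u)\dint t$ on hyperplanes $\{\langle x,u\rangle=t\}$. In the STIT process, each cell is independently split by the hyperplanes that hit it, at rate $\Lambda$, until the lifetime $\lambda$.

Let $Z_x^\lambda$ be the cell containing $x$. Let $Z_0$ and $Z$ be the zero cell and the typical cell at lifetime one, and $\gamma=1/\EE V(Z)$. We use the following facts from \cite{NW,ST} and \cite[Section 10.4]{SW}. The cell $Z_x^\lambda$ has the law of $x+Z_0/\lambda$. The cell $Z_0$ has the law of the zero cell of a Poisson hyperplane process with intensity measure $\Lambda$. It is the volume-weighted version of $Z$, with the origin placed uniformly inside. The two can be coupled so that a translate of $Z$ lies in $Z_0$. Finally, $\gamma$ is the volume of the associated zonoid, so $\gamma\le\kappa_d$.

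The diameters of $Z_0$ and $Z$ have exponential tails, uniformly over a weak neighborhood of $\phi$. Indeed, suppose $\int|\langle u,e\rangle|\dint\phi\ge2c$ for all unit vectors $e$. Then $\phi\{\langle u,e\rangle\ge c\}\ge c/2$. If $Z_0$ contains a point of norm $r$ whose direction is within $c/2$ of $e$, then no hyperplane has $\langle u,e\rangle\ge c$ and $0<t<cr/2$. This has probability at most $e^{-c^2r/4}$, and we sum over a net of vectors $e$. Put $D=\EE\diam Z_0$.

The STIT kernel and the forest kernel of \cite{OT} are
\[
K(x)=\PP(x\in Z_0)=e^{-\int|\langle u,x\rangle|\dint\phi(u)},\qquad
K_0(x)=\EE\frac{1_{\{x\in Z_0\}}}{V(Z_0)}.
\]
Here $\widehat K=(2\pi)^dp$ for a multivariate Cauchy density $p$. The function $K_0$ is an even probability density bounded by $\gamma$, and $\widehat K_0=\EE[|\widehat{1_{Z_0}}|^2/V(Z_0)^2]$. Hence
\begin{equation}\label{e:K0}
0\le1-\widehat K_0(\omega)\le\min(1,D|\omega|),\qquad\|\widehat K_0\|^2\le(2\pi)^d\kappa_d.
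\end{equation}

A \emph{leaf} is a non-empty intersection of a cell with $W$. By Campbell's theorem, the mean number of cells that meet a set $B$ is $\gamma\lambda^d\EE V(B-Z/\lambda)$, and the mean number that lie in $W$ and have volume below $\tau$ is at most $\gamma\lambda^d\PP(V(Z)<\tau\lambda^d)$. So, as $\lambda\to\infty$ with $\tau=o(\lambda^{-d})$,
\begin{equation}\label{e:counts}
\begin{gathered}
\EE\#\{\text{leaves}\}=O(\lambda^d),\qquad\EE\#\{\text{cells meeting }\partial W\}=o(\lambda^d),\\
\EE\#\{\text{leaves of volume}<\tau\}=o(\lambda^d).
\end{gathered}
\end{equation}

\subsection{Jump measures and affine surface area}

A bounded function $f$ of bounded variation has a variation measure $|Df|$ and a jump set $J_f$, with unit normal $\nu$ and traces $f^\pm$ \cite{AFP}. Its \emph{jump measure} is the finite even measure
\[
S_f(B)=\frac12\int_{J_f}(f^+-f^-)^2\big(1_B(\nu)+1_B(-\nu)\big)\,\dint\mathrm{area},\qquad B\subseteq\Sph.
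\]
For any finite even measure $S$ on $\Sph$ whose absolutely continuous part has density $s$, define
\[
\Omega(S)=\int_{\Sph}s^{1-\alpha}\,\dint u,\qquad
\mu_S(\dint\omega)=\frac{\dint t\,\dint S(u)}{\pi t^2}\quad(\omega=tu,\ t>0).
\]
Then
\begin{equation}\label{e:cos}
2\int(1-\cos\langle\omega,z\rangle)\,\mu_S(\dint\omega)=\int|\langle u,z\rangle|\,\dint S(u).
\end{equation}
In particular, the Cauchy density $p$ has L\'evy measure $2\mu_\phi$. The next lemma says that a measure of the same form describes the high frequencies of $f$. This coincidence underlies all our results. Part (i) is known \cite{Pol}.

\begin{lemma}\label{lem:jump}
Let $h\in BV(\RR^d)$ be bounded.
\begin{enumerate}
\item[(i)] As $t\downarrow0$, $t^{-1}\|h(\cdot+tz)-h\|^2\to\int|\langle u,z\rangle|\dint S_h(u)$. The left side is at most $2|z|\|h\|_\infty|Dh|(\RR^d)$.
\item[(ii)] Let $\kappa$ be a finite signed measure with total mass zero and a finite first moment, and let $\kappa^\lambda$ be its image under $x\mapsto x/\lambda$. Then $\lambda\|\kappa^\lambda*h\|^2\to\int|\widehat\kappa|^2\dint\mu_{S_h}$ as $\lambda\to\infty$.
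\end{enumerate}
\end{lemma}

\begin{proof}
On the line, with $z=1$, the left side of (i) is
\[
\iint(1-|x-y|/t)_+\,Dh(\dint x)Dh(\dint y).
\]
It obeys the stated bound and tends to the sum of the squared jumps. Integrating over lines parallel to $z$ gives (i), by dominated convergence and the slicing theory of \cite[Section 3.11]{AFP}. For (ii), write
\[
\|\kappa^\lambda*h\|^2=-\frac12\iint\|h(\cdot-x/\lambda)-h(\cdot-y/\lambda)\|^2\kappa(\dint x)\kappa(\dint y),
\]
and use (i), dominated convergence and \eqref{e:cos}.
\end{proof}

Given $\sigma^2$, put $\sigma_0^2=(2\pi)^{-d}\sigma^2$, and define the risk of a Fourier multiplier $m$ by
\[
\cR(m,S)=\int|1-m|^2\dint\mu_S+\sigma_0^2\int|m|^2\dint\omega.
\]
For $\sigma>0$, the minimum of $|1-m|^2y+\sigma_0^2|m|^2$ over numbers $m$ is $\Psi(y):=\sigma_0^2y/(\sigma_0^2+y)$. The absolutely continuous part of $\mu_S$ has density $y_S(tu)=s(u)/(\pi t^{d+1})$. Since $\int_0^\infty r^{d-1}(1+r^{d+1})^{-1}\dint r=\alpha\pi/\sin\alpha\pi$, we get the Wiener filter bound
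\begin{equation}\label{e:wiener}
\cR(m,S)\ge\int\Psi(y_S)\,\dint\omega=c_d\,\sigma^{2\alpha}\,\Omega(S).
\end{equation}

\section{The risk of a refitted STIT forest}

Let $(X_i,Y_i)$, $i\le n$, be i.i.d., with $X_i$ uniform on $W$ and $|Y_i|\le1$. Write
\[
f(x)=\EE[Y_i\mid X_i=x],\qquad\xi_i=Y_i-f(X_i),\qquad\sigma^2(x)=\EE[\xi_i^2\mid X_i=x],
\]
and $\sigma^2=\int_W\sigma^2(x)\dint x$. Binary classification is the case $Y_i\in\{0,1\}$.

Take $M$ independent STIT trees with lifetime $\lambda$, independent of the data. A value $\theta_C$ for each leaf $C$ of each tree defines a function $g_\theta=M^{-1}\sum_C\theta_C1_C$. The usual forest $\bar f_n$ takes for $\theta_C$ the mean response $\bar\theta_C$ in $C$, or zero if $C$ holds no data. The \emph{refitted forest} $\tilde f_n$ is the function $g_\theta$ for the minimizer of
\[
\frac1n\sum_{i=1}^n\big(Y_i-g_\theta(X_i)\big)^2+\frac\rho M\sum_C(\theta_C-\bar\theta_C)^2.
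\]
Equivalently, we add to $\bar f_n$ the kernel ridge regression of its residuals, with penalty $\rho$ and with the kernel $K_M(x,y)$, the fraction of trees in which $x$ and $y$ share a leaf. The choice $\rho=\infty$ returns $\bar f_n$.

\begin{theorem}\label{thm:risk}
Let $f\in BV(W)$. Fix a directional distribution $\phi$, $a>0$ and $\ee\in(0,\infty]$. Let $\lambda=an^\alpha$, $\rho=\ee\lambda^{-d}$, and let $M=M_n\to\infty$ at any speed. Then
\[
\lim_{n\to\infty}n^\alpha\,\EE\|\tilde f_n-f\|^2=\cR\big(m(\cdot/a),S_f\big),\qquad
m:=\frac{\widehat K+\ee\widehat K_0}{\widehat K+\ee},
\]
where $m=\widehat K_0$ if $\ee=\infty$. Moreover, $n^\alpha\EE\|\tilde f_n-f\|^2\le C(1+|Df|(W))$, with $C$ independent of $n$ and of the law of the responses.
\end{theorem}

We write $\cR(\phi,\ee,a;S)$ for $\cR(m(\cdot/a),S)$.

\subsection{Ridge regression on the leaves}

We first collect some standard operator estimates, in the manner of \cite{CDV}. Fix the trees. Let $\cH$ be the finite-dimensional reproducing kernel Hilbert space of $K_M$, and $k_x=K_M(\cdot,x)$, a unit vector. Put
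\[
\cC=\int_Wk_x\otimes k_x\,\dint x,\qquad\cC_n=\frac1n\sum_ik_{X_i}\otimes k_{X_i},\qquad b_x=(\cC+\rho)^{-1}k_x.
\]
Let $\|h\|_\rho^2=\langle h,(\cC+\rho)h\rangle_{\cH}$, which is at least $\|h\|^2$. Let $L_M$ be the integral operator of $K_M$ on $L^2(W)$, and $R_M=\rho(L_M+\rho)^{-1}$. Then
\begin{equation}\label{e:b}
\|b_x\|_\rho^2\le\frac1\rho,\qquad\int_W\|b_x\|_\rho^2\,\dint x=\tr(I-R_M),\qquad\int_Wh(x)b_x\,\dint x=(I-R_M)h.
\end{equation}
For $z\in\RR^n$, let $\|z\|_n^2=n^{-1}\sum z_i^2$. The ridge fit to $z$ and its linearization are
\[
G_nz=(\cC_n+\rho)^{-1}\frac1n\sum_iz_ik_{X_i},\qquad Gz=\frac1n\sum_iz_ib_{X_i}.
\]
We apply $G_n$, $G$ and $\|\cdot\|_n$ to a function through its values at the $X_i$. Comparison with the zero function gives $\|G_nz\|_\infty\le\rho^{-1/2}\|z\|_n$.

\begin{lemma}\label{lem:ridge}
Let $(\log n)^2/n\le\rho\le1$ and $\eta=(\log n)^{-1/4}$. For large $n$ there is an event $\cE$, with $\PP(\cE^c)\le n^{-10}$ uniformly in the trees, on which for all $h\in\cH$ and $z\in\RR^n$,
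\[
\|(\cC_n+\rho)^{-1}(\cC+\rho)h-h\|_\rho\le2\eta\|h\|_\rho,\qquad\|Gz\|_\rho^2\le2\|z\|_n^2.
\]
In particular, $\|G_nz-Gz\|_\rho\le2\eta\|Gz\|_\rho$.
\end{lemma}

\begin{proof}
The operator $\Delta=(\cC+\rho)^{-1/2}(\cC_n-\cC)(\cC+\rho)^{-1/2}$ is a centered average of i.i.d.\ terms $v\otimes v$, with $|v|^2\le1/\rho$ and $\EE\,v\otimes v\preceq I$. The matrix Bernstein inequality with intrinsic dimension \cite[Theorem 7.3.1]{Tropp} gives $\PP(\|\Delta\|>\eta)\le C\rho^{-1}e^{-n\rho\eta^2/4}$. Let $\cE=\{\|\Delta\|\le\eta\}$. The first bound follows from $\|(I+\Delta)^{-1}-I\|\le2\eta$, and the second from $\cC_n\preceq(1+\eta)(\cC+\rho)$.
\end{proof}

\subsection{Proof of the risk formula}

\begin{proof}[Proof of Theorem \ref{thm:risk}]
Let $\ee<\infty$. For $\ee=\infty$, set $R=R_M=I$ and $G=G_n=0$ in what follows. Both $1/\lambda$ and $\lambda^d/n$ have order $n^{-\alpha}$.

Let $P_j$ be the orthogonal projection of $L^2(W)$ onto the functions constant on the leaves of tree $j$. Put $\bar P=M^{-1}\sum P_j$, $P=\EE P_1$, $L=\EE L_M$, $R=\rho(L+\rho)^{-1}$, and
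\[
T=I-R(I-P),\qquad T_M=I-R_M(I-\bar P).
\]
If $f_C$ is the mean of $f$ on an open convex set $C$, then $\int_C|f-f_C|\le\frac12\diam(C)|Df|(C)$ by \cite{AD}. Since $|f|\le1$, summing over leaves gives, for $B\subseteq W$,
\begin{equation}\label{e:poincare}
\EE\int_B|f-P_1f|^2\le\int_W\EE\big[\diam(Z_y^\lambda)1_{\{Z_y^\lambda\cap B\ne\emptyset\}}\big]\,|Df|(\dint y)\le\frac{D\,|Df|(W)}\lambda.
\end{equation}

\emph{Step 1: infinitely many trees and observations.} For a function $k$, let $\Op(k)$ be the operator on $L^2(W)$ with kernel $\lambda^dk(\lambda(x-y))$. Then $\|\Op(k)\|\le\|k\|_1$ and $\|\Op(k)\|_{\HS}^2\le\lambda^d\|k\|^2$. We claim that, with $\widehat k=m$,
\begin{equation}\label{e:step1}
\|T-\Op(k)\|_{\HS}^2=o(\lambda^d),\qquad\lambda\|f-Tf\|^2\to\int(1-m)^2\dint\mu_{S_f}.
\end{equation}
Put $\psi(t)=\ee/(\ee+t)$. Since $\lambda^dL=\Op(K)$,
\begin{align*}
T&=\psi(\Op(K))\big(\ee^{-1}\Op(K)+P\big),& m&=\psi(\widehat K)(\ee^{-1}\widehat K+\widehat K_0),\\
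I-T&=\psi(\Op(K))(I-P),& 1-m&=\psi(\widehat K)(1-\widehat K_0).
\end{align*}
By \eqref{e:counts} and \eqref{e:poincare}, $\|\ee^{-1}\Op(K)+P\|_{\HS}^2=O(\lambda^d)$ and $\|(I-P)f\|^2=O(1/\lambda)$. By \eqref{e:K0}, $\widehat K_0\in L^2(\RR^d)$ and $1-\widehat K_0\in L^2(\mu_{S_f})$. Approximating $\psi$ uniformly on $[0,\|K\|_1]$, it is therefore enough to prove \eqref{e:step1} with a polynomial $\psi$ in these four expressions.

The operator $\Op(K_0)$ is the mean of the version of $P_1$ that divides by the volume of the whole cell rather than of the leaf. The two versions differ by orthogonal rank-one terms of norm at most one, one for each cell meeting $\partial W$. So $\|P-\Op(K_0)\|_{\HS}^2=o(\lambda^d)$. Also
\[
\|\Op(h)\Op(h')-\Op(h*h')\|_{\HS}^2=o(\lambda^d),\qquad h\in L^1,\ h'\in L^2.
\]
For bounded, compactly supported $h,h'$ this holds because the two kernels agree outside a layer of width $O(1/\lambda)$ along $\partial W$. The general case follows by density. This proves the first claim.

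For the second, take $\chi\in C_c^\infty(W)$ with $0\le\chi\le1$, and write
\[
(I-P)f=(I-P)(\chi f)+(1-\chi)(I-P)f+\big[P(\chi f)-\chi Pf\big].
\]
The bracket is uniformly $O(1/\lambda)$, as $\chi$ is Lipschitz. Let $B_\chi$ be the closure in $W$ of $\{\chi<1\}$. By \eqref{e:poincare} and dominated convergence,
\[
\limsup\lambda\|(1-\chi)(I-P)f\|^2\le D\,|Df|(B_\chi).
\]
Let $\widehat\kappa=\psi(\widehat K)(1-\widehat K_0)$. The support of $\chi$ is at positive distance from $\partial W$, and $K$, $K_0$ and $\diam Z_0$ have exponential tails. Hence $\psi(\Op(K))(I-P)(\chi f)$, extended by zero, is within $O(1/\lambda)$ of $\kappa^\lambda*(\chi f)$ in $L^2(\RR^d)$. Apply Lemma \ref{lem:jump}(ii), and let $\chi$ increase so that $B_\chi\downarrow\emptyset$. Then $S_{\chi f}\uparrow S_f$, and \eqref{e:step1} follows.

\emph{Step 2: finitely many trees.} We have
\[
T_M-T=R_M(\bar P-P)+\rho^{-1}R_M(L_M-L)R(I-P).
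\]
For one tree, $\|L_1h\|^2\le\sum_CV(C)^2\int_Ch^2$. By independence of the trees, for deterministic $h$,
\begin{align*}
\EE\|(L_M-L)h\|^2&\le\frac{\EE[V(Z_0)^2]}{M\lambda^{2d}}\|h\|^2,&
\EE\|L_M-L\|_{\HS}^2&\le\frac{\|K\|_1}{M\lambda^d},\\
\EE\|(\bar P-P)f\|^2&\le\frac{\EE\|f-P_1f\|^2}M,&
\EE\|\bar P-P\|_{\HS}^2&\le\frac{\EE\tr P_1}M.
\end{align*}
Since $\rho=\ee\lambda^{-d}$, it follows that
\begin{equation}\label{e:step2}
\EE\|(T_M-T)f\|^2=O\big(1/(M\lambda)\big),\qquad\EE\|T_M-T\|_{\HS}^2=O(\lambda^d/M).
\end{equation}

\emph{Step 3: the leaf means.} Call a leaf small if its volume is below $\tau=(n\lambda^d)^{-1/2}$. Note that $n\tau\to\infty$ and $\tau\lambda^d\to0$. Let $P'$ be $\bar P$ with the small leaves deleted. Its kernel is bounded by $1/\tau$, and $\EE\|P'-\bar P\|_{\HS}^2=o(\lambda^d)$ by \eqref{e:counts}. Write
\[
\bar f_n=\bar Pf+\zeta+e,\qquad\zeta=\frac1n\sum_i\xi_iP'(\cdot,X_i).
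\]
We claim that $\EE(\|e\|^2+\|e\|_n^2)=o(n^{-\alpha})$. By convexity it suffices to treat one tree.

Let a leaf $C$ hold $N$ observations, put $u=nV(C)$, and let $v_C\le1$ be the variance of $f$ on $C$. The leaf contributes $(u+N)e_C^2/n$, where $e_C$ is the value of $e$ on $C$. If $N=0$, then $|e_C|\le1$. Given $N\ge1$, the mean of $e_C^2$ is at most $1/N$ for a small leaf, and at most
\[
\frac{v_C}N+\frac{(N-u)^2}{Nu^2}
\]
otherwise. The binomial variable $N$ satisfies $\PP(N=0)\le e^{-u}$ and $\EE[(u/N)^2;N\ge1]\le6$, and $\EE(N-u)^4\le4u^2$ for $u\ge1$. So a small leaf contributes $O(1/n)$ in mean, and any other leaf contributes $O((v_C+1/(n\tau))/n)$. Finally,
\[
\sum_Cv_C\le\#\{C:V(C)<\lambda^{-d-1/2}\}+\lambda^{d+1/2}\|f-P_1f\|^2,
\]
which has mean $o(\lambda^d)$. The claim now follows from \eqref{e:counts}.

\emph{Step 4: the refit.} Call a random function negligible if its mean squared norm is $o(n^{-\alpha})$. All functions below have squared norm $O(n^3)$, so the event $\cE^c$ may be ignored. Put $h=f-\bar Pf$ and $\bar N=\tr\bar P$. Then
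\[
\tilde f_n=\bar f_n+G_nz,\qquad z=\xi+h-\zeta-e.
\]
Given the trees, $\EE\|G\xi\|_\rho^2\le1/(n\rho)$, $\EE\|h\|_n^2=\|h\|^2$, and $\EE\|\zeta\|_n^2\le(1+1/(n\tau))\bar N/n$. By Lemma \ref{lem:ridge}, $\EE\|Gz\|_\rho^2=O(n^{-\alpha})$, and both $G_nz-Gz$ and $Ge$ are negligible.

By \eqref{e:b}, $Gh$ has conditional mean $(I-R_M)h$ and variance at most $\|h\|^2/(n\rho)$. So $Gh-(I-R_M)h$ is negligible. To treat $\zeta$, put $h_1=P'(\cdot,X_1)$. The $\xi_i$ are independent and centered given the design. Separating the term $i=1$ in $Gh_1$, we get, given the trees,
\[
\EE\|G\zeta-(I-R_M)\zeta\|^2\le\frac1n\EE\|Gh_1-(I-R_M)h_1\|^2
\le\frac{3\bar N}n\Big(\frac1{n\rho}+\frac1{n^2\rho\tau}+\frac1{n^2}\Big).
\]
This difference is negligible as well. Altogether, up to a negligible term,
\[
\tilde f_n=T_Mf+\frac1n\sum_i\xi_iT'(\cdot,X_i),\qquad T'=I-R_M(I-P').
\]
The risk of the right side is
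\[
\EE\|f-T_Mf\|^2+\frac1n\EE\int_W\|T'(\cdot,x)\|^2\sigma^2(x)\,\dint x.
\]
By \eqref{e:step1}, \eqref{e:step2} and Step 3, we may replace $T_M$ by $T$ and $T'$ by $\Op(k)$. For $x\in W$, $\lambda^{-d}\|\Op(k)(\cdot,x)\|^2$ increases to $\|k\|^2$. So $n^\alpha$ times the risk tends to
\begin{equation}\label{e:limit}
a^{-1}\int(1-m)^2\dint\mu_{S_f}+a^d\sigma_0^2\int m^2\dint\omega=\cR(m(\cdot/a),S_f).
\end{equation}
For the uniform bound, use $v_C\le1$, $\|f-T_Mf\|\le\|h\|$ and \eqref{e:poincare} in the same estimates.
\end{proof}

\section{Optimal cut directions}

From now on $\sigma>0$. Let $H_t$ be the heat semigroup on the sphere.

\begin{theorem}\label{thm:directions}
Let $S$ be a finite even measure on $\Sph$.
\begin{enumerate}
\item[(i)] If $\phi$ has a positive continuous density $g$, then
\begin{equation}\label{e:holder}
\lim_{\ee\to0}\inf_a\cR(\phi,\ee,a;S)=c_d\,\sigma^{2\alpha}\Big(\int g^{-\alpha}\dint S\Big)^{1-\alpha}\Big(\int g^{1-\alpha}\dint u\Big)^\alpha.
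\end{equation}
For $S\ne0$, this equals $c_d\sigma^{2\alpha}\Omega(S)$ if and only if $\phi$ is proportional to $S$.
\item[(ii)] For any $S\ne0$, if $g$ is proportional to $H_tS$, then \eqref{e:holder} tends to $c_d\sigma^{2\alpha}\Omega(S)$ as $t\to0$.
\item[(iii)] We have
\[
\inf_{\phi,\ee,a}\cR(\phi,\ee,a;S)=c_d\,\sigma^{2\alpha}\,\Omega(S).
\]
The infimum is the same over a countable family of triples, independent of $S$, in which every $\phi$ has finite support.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The L\'evy density of $p$ is $j(ru)=\frac2\pi g(u)r^{-d-1}$. We first show that $p(\omega)/j(\omega)\to1$ as $|\omega|\to\infty$. This is known \cite{Dz}, and we include the short proof.

Let $p_t=t^{-d}p(\cdot/t)$. We need $p_t/t\to j$ uniformly on $\Sph$ as $t\to0$. Put $\delta=1/(2\sqrt d(d+2))$ and $j_1=j1_{\{|\omega|>\delta\}}$. Let $Q_t$ be the L\'evy process formed by the jumps of size at most $\delta$, and $q_t$ its density. Then
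\[
p_t=e^{-t\|j_1\|_1}\sum_{l\ge0}\frac{t^l}{l!}\,q_t*j_1^{*l}.
\]
This shows that $p>0$ and that $\|q_t\|_\infty=O(t^{-d})$. Chernoff's bound with parameter $\delta^{-1}\log(1/t)$, applied to each coordinate, gives $\PP(|Q_{t/2}|\ge1/2)=O(t^{d+2})$. So on $\Sph$,
\[
q_t\le2\|q_{t/2}\|_\infty\,\PP(|Q_{t/2}|\ge1/2)=O(t^2).
\]
The terms with $l\ge2$ sum to $O(t^2)$, as $j_1$ is bounded and integrable. Finally $q_t*j_1\to j$ uniformly on $\Sph$. This proves the asymptotics, and hence $\widehat K(\omega)\asymp(1+|\omega|)^{-d-1}$.

Put $m_0=\widehat K/(\widehat K+\ee)$, so that
\[
1-m=(1-m_0)(1-\widehat K_0),\qquad\|m-m_0\|\le\|\widehat K_0\|.
\]
Define $\ell$ by $\ell^{d+1}=2(2\pi)^d/(\pi\ee)$. As $\ee\to0$,
\[
m_0(\ell ru)\to\frac{g(u)}{g(u)+r^{d+1}},\qquad\widehat K_0(\ell ru)\to0.
\]
We have $m_0(\ell ru)\le C\min(1,r^{-d-1})$ for all $r$, and $1-m_0(\ell ru)\le C\min(1,r^{d+1})$ for $\ell r\ge1$. By \eqref{e:K0}, the unit ball contributes $O(\ee^2)=o(1/\ell)$ to $\int(1-m)^2\dint\mu_S$. Put $\iota=\alpha\pi/\sin\alpha\pi$. Dominated convergence and the beta integrals
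\[
\int_0^\infty\frac{r^{2d}\,\dint r}{(1+r^{d+1})^2}=(1-\alpha)\iota,\qquad
\int_0^\infty\frac{r^{d-1}\,\dint r}{(1+r^{d+1})^2}=\alpha\iota
\]
now give
\[
\ell\int(1-m)^2\dint\mu_S\to\frac{(1-\alpha)\iota}\pi\int g^{-\alpha}\dint S,\qquad
\ell^{-d}\int m^2\dint\omega\to\alpha\iota\int g^{1-\alpha}\dint u.
\]
Insert these in \eqref{e:limit} and use $\inf_a[(1-\alpha)x/a+\alpha ya^d]=x^{1-\alpha}y^\alpha$. This gives \eqref{e:holder}. By H\"older's inequality,
\[
\Omega(S)=\int(sg^{-\alpha})^{1-\alpha}(g^{1-\alpha})^\alpha\dint u\le\Big(\int g^{-\alpha}\dint S\Big)^{1-\alpha}\Big(\int g^{1-\alpha}\dint u\Big)^\alpha.
\]
Equality holds exactly when $S$ has no singular part and $s$ is proportional to $g$.

(ii) The right side of \eqref{e:holder} is unchanged when $g$ is multiplied by a constant, so take $g_t=H_tS$. By Jensen's inequality $g_t^{-\alpha}\le H_{t/2}(g_{t/2}^{-\alpha})$. As the heat kernel is symmetric, $\int g_t^{-\alpha}\dint S\le\int g_{t/2}^{1-\alpha}\dint u$. Now $g_t\to s$ almost everywhere. The $g_t$ are bounded in $L^1$, so the $g_t^{1-\alpha}$ are uniformly integrable. Thus $\int g_t^{1-\alpha}\dint u\to\Omega(S)$, which proves (ii).

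(iii) The lower bound is \eqref{e:wiener}. The upper bound follows from (ii), or from $a\to0$ if $S=0$. To pass to finite supports, fix $\phi$ as in (i), and let $D'$ bound $D$ on a weak neighborhood of $\phi$. On that neighborhood, \eqref{e:K0} bounds the risk by
\[
a^{-1}\int(1-m_0)^2\min(1,D'|\omega|)^2\dint\mu_S+a^d\sigma_0^2\big(\|m_0\|+(2\pi)^{d/2}\kappa_d^{1/2}\big)^2.
\]
At $\phi$, this bound also has the limit \eqref{e:holder}, by the same proof. It is continuous in $(\phi,\ee,a)$, because weak convergence of directional distributions makes $K$ converge in $L^1\cap L^2$. So we may take $\ee$ and $a$ rational, and $\phi$ uniform on a finite list of pairs $\pm u$ from a countable dense set.
\end{proof}

\begin{ex}
Let $B$ be a centrally symmetric convex body in $W$, and let the class probability be constant on $B$ and on $W\setminus B$, with difference $\delta>0$. Then $S_f$ is $\delta^2$ times the surface area measure of $B$, and $\Omega(S_f)$ is $\delta^{2d/(d+1)}$ times its affine surface area. If $B$ is smooth with positive curvature, the associated zonoid of the optimal STIT is a dilate of the projection body of $B$. With isotropic cuts, \eqref{e:holder} depends on the ordinary surface area instead. For ellipsoids of a fixed volume, the optimal constant does not depend on the shape, while the isotropic one grows with the surface area.
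\end{ex}

The optimal directions depend on $f$, but they need not be known. Enumerate the countable family of Theorem \ref{thm:directions}(iii), and set aside $n'=\lceil n/\log n\rceil$ observations. On the others, compute the refitted forests for the first $\lceil\log n\rceil$ triples, and truncate them to $[-1,1]$. Let $f_n^*$ be the one with the least squared error on the observations set aside. By \cite[Theorem 3.1]{OT}, every tree used here is an axis-aligned Mondrian on linearly lifted data.

\begin{cor}\label{cor:holdout}
For every $f\in BV(W)$,
\[
\limsup_{n\to\infty}n^\alpha\,\EE\|f_n^*-f\|^2\le c_d\,\sigma^{2\alpha}\,\Omega(S_f).
\]
\end{cor}

\begin{proof}
For each $\delta>0$, the hold-out choice among $J$ bounded estimators has risk at most $1+\delta$ times the least of their risks, plus $C_\delta(1+\log J)/n'$ \cite[Theorem 7.1]{GKKW}. The last term is $o(n^{-\alpha})$, and $n-n'\sim n$. Apply Theorem \ref{thm:risk} to each triple, and then Theorem \ref{thm:directions}(iii).
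\end{proof}

\section{Optimality among linear estimators}

An estimator is \emph{linear} if it has the form $\sum_iw_i(x)Y_i$, where the weights may depend on the design and on independent randomness. Examples are kernel ridge regression with any kernel, kernel smoothers, splines, nearest neighbors, and forests whose cuts ignore the responses, refitted or not.

A lower bound cannot hold at a single $f$, since the weights could be tailored to it. We therefore let $f$ be a stationary, jointly measurable random function, independent of the design and the weights. The weights may depend on its law. Given $f$, the data are as before. The noise may depend on $f$, and we assume that $\EE\sigma^2(x)=\sigma^2$ does not depend on $x$. For binary labels this is automatic. If $f$ is mean-square continuous, its spectral measure $F$ is defined by $\EE f(x)f(y)=\int e^{i\langle\omega,x-y\rangle}F(\dint\omega)$.

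The following reduction is a form of the bound of Opper and Vivarelli \cite{OV}.

\begin{lemma}\label{lem:linear}
The risk of any linear estimator, averaged over $f$, is at least the infimum of
\[
\int|1-\widehat k|^2\dint F+\frac{\sigma^2}n\|k\|^2
\]
over all $k\in L^2(\RR^d)$ that vanish outside $W-W$.
\end{lemma}

\begin{proof}
The mean squared error at $x\in W$ is
\[
\EE\int\Big|1-\sum_iw_i(x)e^{-i\langle\omega,X_i-x\rangle}\Big|^2F(\dint\omega)+\sigma^2\,\EE\sum_iw_i(x)^2.
\]
Suppose it is finite. By the Cauchy--Schwarz inequality, the functional $h\mapsto\EE\sum_iw_i(x)h(X_i-x)$ is represented by some $k\in L^2(W-x)$ with $\|k\|^2\le n\EE\sum_iw_i(x)^2$. Apply Jensen's inequality to the first term, and integrate over $x$.
\end{proof}

\begin{theorem}\label{thm:linear}
Let $f_0$ be stationary and locally of bounded variation, with $|f_0|\le1$ and $\EE|Df_0|(W)<\infty$. Let $A$ be an independent random matrix with a continuous density of compact support in $GL(d)$, and put $f(x)=f_0(Ax)$. Let $S$ and $S_0$ be the mean jump measures of $f$ and $f_0$ in $W$. Then
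\[
\lim_{n\to\infty}n^\alpha\inf_{\tilde f\ \mathrm{linear}}\EE\|\tilde f-f\|^2=c_d\,\sigma^{2\alpha}\,\Omega(S),
\]
and the limit is the same when the infimum is restricted to refitted STIT forests. Moreover, $\Omega(S)\ge\EE|\det A|^\alpha\,\Omega(S_0)$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:risk} given $f$. Its uniform bound lets us average over $f$, and $\cR$ is linear in the pair $(S,\sigma^2)$. So Theorem \ref{thm:directions}(iii) gives the upper bound, using only refitted forests.

For the lower bound, take $\chi\in C_c^\infty(\RR^d)$ with $\|\chi\|=1$. By stationarity $\EE S_{\chi f}=S$. Applying Lemma \ref{lem:jump}(i) to $\chi f$ and taking means, we find that $f$ is mean-square continuous and that
\[
r\,\EE\big(f(z/r)-f(0)\big)^2\to\int|\langle u,z\rangle|\dint S(u),\qquad r\to\infty.
\]
Put $F^r(B)=rF(rB)$. By \eqref{e:cos}, this says that
\[
\int(1-\cos\langle\omega,z\rangle)\,F^r(\dint\omega)\to\int(1-\cos\langle\omega,z\rangle)\,\mu_S(\dint\omega).
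\]
These are the exponents of symmetric infinitely divisible laws. Convergence of such laws implies vague convergence of their L\'evy measures on $\RR^d\setminus\{0\}$ \cite[Theorem 8.7]{Sato}. Hence $F^r\to\mu_S$ vaguely there. Likewise $F_0^r\to\mu_{S_0}$, where $F_0$ is the spectral measure of $f_0$.

The random deformation upgrades this to convergence of densities. For $\omega\ne0$, let $q(\omega,\cdot)$ be the density of $A^T\omega$. It is jointly continuous, and $q(\omega,\omega')=0$ unless $|\omega|\asymp|\omega'|$. Away from the origin, $F^r$ has density
\[
y_r(\omega')=\int q(\omega,\omega')F_0^r(\dint\omega).
\]
This converges, pointwise and locally boundedly, to $\int q(\omega,\omega')\mu_{S_0}(\dint\omega)$. The limit is therefore the density $y_S$ of $\mu_S$.

Now take $r=n^\alpha$ and $m=\widehat k(r\,\cdot)$ in Lemma \ref{lem:linear}. After multiplication by $n^\alpha$, the bound there becomes
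\[
\int|1-m|^2\dint F^r+\sigma_0^2\int|m|^2\dint\omega\ge\int\Psi(y_r)\,\dint\omega.
\]
Fatou's lemma and \eqref{e:wiener} give the lower bound.

Finally, $y_S(\omega)\ge\EE[|\det A|^{-1}y_{S_0}(A^{-T}\omega)]$, and $\Psi$ is increasing and concave. By \eqref{e:wiener}, $\int\Psi(ty_{S_0})=t^{1-\alpha}\int\Psi(y_{S_0})$ for $t>0$. Jensen's inequality and a change of variables give the last assertion.
\end{proof}

\begin{cor}\label{cor:minimax}
Let $W=(0,1)^d$ and let the labels be binary. Let the class probability $f$ be $\mathbb Z^d$-periodic and locally of bounded variation, with $|Df|(\partial W)=0$. Write $f_{A,z}(x)=f(Ax+z)$. For every $\delta\in(0,1)$,
\[
\liminf_{n\to\infty}\ n^\alpha\inf_{\tilde f\ \mathrm{linear}}\ \sup_{\|A-I\|\le\delta,\ z\in W}\EE_{f_{A,z}}\|\tilde f-f_{A,z}\|^2\ge c_d\,\sigma^{2\alpha}\,\Omega(S_f).
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:linear} to $f_0=f(\cdot+z)$ with $z$ uniform on $W$, so that $S_0=S_f$. Then let the law of $A$ concentrate at $I$.
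\end{proof}

\section{Rates for polyhedral and arbitrary boundaries}

If the boundary is polyhedral, then $\Omega(S_f)=0$. If it is fractal, $S_f$ is not defined. In both cases the first question is the exponent of $n$.

In this section we use ridge regression on the STIT features, that is, the estimator $G_nY$, with
\begin{equation}\label{e:tuning}
\rho=(\log n)^2/n,\qquad M\ge n^2.
\end{equation}
The trees are i.i.d., their law does not depend on $n$, and each may draw its own intensity measure. As before, $K(x-y)$ is the probability that $x$ and $y$ share a cell, and $p=(2\pi)^{-d}\widehat K$. Call $p$ \emph{moderate} if $p(\omega+\omega')\le C(1+|\omega'|)^{2d}p(\omega)$ for all $\omega,\omega'$. Fix $\chi\in C_c^\infty(\RR^d)$ with $\chi=1$ on $W$. A unit cube means a cube of the lattice $\mathbb Z^d$.

\begin{lemma}\label{lem:rate}
Let $p$ be moderate, with $\int p^q<\infty$ for some $q\in(0,1)$. Suppose that $f$, which may be random, agrees on $W$ with some $h\in L^2(\RR^d)$ such that $\EE|\widehat h|^2\le Cp$. Then $\EE\|G_nY-f\|^2=O(\rho^{1-q})$.
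\end{lemma}

\begin{proof}
Condition on $f$ and the trees, and put $g=(I-R_M)f$. Then
\[
G_nY-g=(\cC_n+\rho)^{-1}(\cC+\rho)w,\qquad w=\frac1n\sum_i(Y_i-g(X_i))b_{X_i}-\rho(\cC+\rho)^{-1}g.
\]
The vector $w$ is centered. By \eqref{e:b}, $\EE\|w\|_\rho^2\le\tr(I-R_M)/n+\|R_Mf\|^2/(n\rho)$. Lemma \ref{lem:ridge} now bounds the risk by a constant times
\[
\EE\|R_Mf\|^2+\EE\tr(I-R_M)/n+n^{-9}.
\]
As before, let $L=\EE L_M$ and $R=\rho(L+\rho)^{-1}$. We have $\|R_Mf\|\le(1+\|L_M-L\|/\rho)\|Rf\|$, and $\EE\|L_M-L\|_{\HS}^2\le1/M\le\rho^2$. By concavity, $\EE\tr(I-R_M)\le\tr(I-R)$. So we may replace $R_M$ by $R$.

Next, $\|Rf\|^2\le\langle f,Rf\rangle$, which is the minimum of $\|f-g\|^2+\rho\|g\|_K^2$ over the reproducing kernel Hilbert space of $K$. Taking for $g$ the minimizer of the same problem for $h$ on $\RR^d$, we get
\[
\EE\|Rf\|^2\le(2\pi)^{-d}\int\frac{\rho\,\EE|\widehat h|^2}{\rho+\widehat K}\le C\int\min(p,\rho)\le C\rho^{1-q}\int p^q.
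\]
Finally, $L$ is a compression of the operator $L'$ with kernel $\chi(x)K(x-y)\chi(y)$ on a large cube. In the Fourier basis of that cube, with frequencies $\omega_j$, the diagonal entries of $L'$ are at most $C(p*|\widehat\chi|^2)(\omega_j)\le Cp(\omega_j)$. Since $t^q$ is concave and $p$ is moderate,
\[
\tr(I-R)\le\rho^{-q}\tr(L')^q\le C\rho^{-q}\sum_jp(\omega_j)^q\le C\rho^{-q}\int p^q.
\]
As $1/n\le\rho$, the lemma follows.
\end{proof}

\subsection{Polyhedral boundaries}

\begin{theorem}\label{thm:polytope}
Let $f$ be constant on each cell of a finite hyperplane arrangement. Let $\phi$ be a directional distribution whose support is finite and contains the normals of the arrangement. With lifetime one and the tuning \eqref{e:tuning}, $\EE\|G_nY-f\|^2=O(n^{-\beta})$ for every $\beta<1/2$.
\end{theorem}

\begin{proof}
Let $\phi$ give mass $\phi_j$ to the pair $\pm u_j$. Then $p$ is the density of $\sum_j\phi_j\tau_ju_j$, with independent standard Cauchy variables $\tau_j$. Choose a basis $B$ among the $u_j$. In the coordinates $\omega=\sum_{j\in B}\omega_ju_j$, the partial sum over $B$ has a density $p_B\asymp\prod_{j\in B}(1+\omega_j^2)^{-1}$, which is moderate. Since $p$ is the convolution of $p_B$ with a probability measure, $p$ is moderate and $p\ge cp_B$.

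Each unit cube of the variables $(\tau_j)$ is mapped into a bounded number of unit cubes $Q$ of $\RR^d$. So for $1/2<q<1$,
\[
\int p^q\le\sum_Q\Big(\int_Qp\Big)^q\le C\prod_j\sum_{l\in\mathbb Z}\PP(l\le\tau_j<l+1)^q<\infty.
\]

Up to a null set, $f$ is a linear combination of products of the functions $1_{\{\langle u_j,x\rangle>t\}}$. As in \cite{VG}, we may assume that the normals in each product are linearly independent. Indeed, a dependence gives an identity $\sum_ic_i(\langle u_{j_i},x\rangle-t_i)\equiv c$ with all $c_i\ne0$ and $c\le0$. The half-spaces on which these terms are positive have no common point. Expanding the product of their indicators expresses the dependent product through shorter ones.

Complete the normals of a product to a basis $B$. On $W$, the product agrees with the indicator $h$ of a bounded box in the coordinates $\langle u_j,x\rangle$, $j\in B$. Then $|\widehat h|^2\le Cp_B\le Cp$. Apply Lemma \ref{lem:rate} with $q$ close to $1/2$.
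\end{proof}

For such $f$, the infimum of the constant in Theorem \ref{thm:risk} is zero. The next result shows that, within the tunings of that theorem, this needs both the refit and more than $d$ cut directions. In particular, no linear change of variables in a Mondrian achieves it. The hypothesis holds when the boundary has more than $d(d-1)$ normals in general position.

\begin{prop}\label{prop:needed}
Let $S$ have finite support, not contained in a union of $d$ linear hyperplanes. Then $\cR(\phi,\ee,a;S)$ is bounded away from zero over all triples for which $\phi$ is supported on $d$ pairs of directions or $\ee=\infty$.
\end{prop}

\begin{proof}
Write $m$ for the multiplier, including the scale $a$. Suppose first that $\phi$ is supported on $\pm u_1,\dots,\pm u_d$, and write $\omega=\sum_j\omega_ju_j$. Up to scaling of the $\omega_j$ and a constant factor, $\widehat K$ and $\widehat K_0$ are $\prod_j(1+\omega_j^2)^{-1}$ and $\prod_j\omega_j^{-2}\log(1+\omega_j^2)$. The second formula holds because the sides of $Z_0$ are independent gamma variables of shape two. So $m$ decreases in each $|\omega_j|$.

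By compactness there is $c>0$ such that, for any unit vectors $v_1,\dots,v_d$, some atom $u$ of $S$ has $|\langle v_j,u\rangle|\ge c$ for all $j$. Take for $v_j$ the normalized dual basis of the $u_j$. If $m(u)\le1/2$, then $m(tu)\le1/2$ for all $t\ge1$, and $\cR\ge S(\{u\})/(4\pi)$. Otherwise $m\ge1/2$ on the ball of radius $c$, and $\cR\ge\sigma_0^2\kappa_dc^d/4$.

If $\ee=\infty$, then $m=\widehat k$, where $k$ is the density of a symmetric random vector $U$. By Plancherel's theorem,
\[
\cR=2\iint_0^\infty\PP(\langle u,U\rangle>t)^2\,\dint t\,\dint S(u)+\sigma^2\|k\|^2.
\]
The atoms of $S$ span $\RR^d$. So $\cR\to0$ would force both $U\to0$ in probability and $\|k\|\to0$, which is impossible.
\end{proof}

\subsection{Arbitrary random sets}

For any random partition, $1-K(x-y)$ satisfies the triangle inequality \cite{Charikar}. So no random intensity measure reproduces a smooth kernel such as the Gaussian. We now show that, for classification, this costs nothing in the exponent. No regularity of the boundary is assumed.

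\begin{theorem}\label{thm:universal}
Let $f_0$ be a non-zero, stationary, mean-square continuous random function with $|f_0|\le1$. Let $f(x)=f_0(Ux)$, where $U$ is independent and uniform on $[1,2]$. Suppose that some sequence of linear estimators has risk $O(n^{-\beta})$, with $\beta>0$.
\begin{enumerate}
\item[(i)] If $f_0$ takes two fixed values and is not almost surely constant, then $\beta\le1/2$.
\item[(ii)] If $\beta\le1/2$, there is a random intensity measure, depending only on the law of $f_0$, such that with the tuning \eqref{e:tuning}, $\EE\|G_nY-f\|^2=O(n^{-\beta'})$ for every $\beta'<\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We partition frequency space into tubes. The open unit ball is the tube of level $0$, with an arbitrary axis. For $l\ge1$, choose a maximal $2^{-l}$-separated set of axes $e$ in $\Sph$, and divide the shell $2^{l-1}\le|\omega|<2^l$ according to the axis nearest to $\omega/|\omega|$. For a tube $\Theta$, write $l$ for its level and $w_\Theta=F_0(\Theta)$.

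The dilated tube $[1,2]\Theta$ lies within distance $2$ of its axis and within distance $2^{l+1}$ of the origin. Each unit cube meets a bounded number of dilated tubes. The spectral measure of $f$ is $F=\sum_\Theta F_\Theta$, where $F_\Theta$ has mass $w_\Theta$ and is carried by $[1,2]\Theta$. Since $U$ has a bounded density, every unit cube $Q$ satisfies
\begin{equation}\label{e:spread}
F_\Theta(Q)\le C_0w_\Theta2^{-l}.
\end{equation}

Let $k$ be as in Lemma \ref{lem:linear}. Call a unit cube active if $|\widehat k|\ge1/2$ somewhere on it. As $k$ vanishes outside a fixed bounded set, each derivative of $\widehat k$ has $L^2$ norm $O(\|k\|)$. By the Sobolev inequality, at most $C\|k\|^2$ cubes are active. If fewer than $2^l/(2C_0)$ of them meet $[1,2]\Theta$, then \eqref{e:spread} gives $\int|1-\widehat k|^2\dint F_\Theta\ge w_\Theta/8$. So the risk of every linear estimator is at least $cH(1/n)$, where
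\[
H(t):=\sum_\Theta\min(w_\Theta,2^lt).
\]
The hypothesis therefore gives $H(t)\le Ct^\beta$ for $0<t\le1$.

(i) We have $H(r^{-2})\ge\min(F_0\{|\omega|\ge r\},1/r)$. If $\beta>1/2$, then $F_0\{|\omega|\ge r\}=o(1/r)$, and so $\EE(f_0(z)-f_0(0))^2=o(|z|)$ as $z\to0$. For a two-valued function, this is a constant multiple of $\PP(f_0(z)\ne f_0(0))$, which is subadditive in $z$. It must then vanish identically, a contradiction.

(ii) Let $1-\beta<q<1$, so that $q>1/2$. For $0\le y\le1$ we have $y^q\le\int_0^1\min(y,t)t^{q-2}\dint t$. Taking $y=w_\Theta2^{-l}$ gives
\begin{equation}\label{e:sum}
\sum_\Theta w_\Theta^q\,2^{l(1-q)}\le\int_0^1H(t)t^{q-2}\dint t<\infty.
\end{equation}
Let each tree pick a tube with probability proportional to $w_\Theta$, together with an orthonormal frame whose first vector is the axis of $\Theta$. It then runs a Mondrian process in that frame for unit time, with rate $2^l$ in the first direction and rate one in the others. In that frame, its spectral density is
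\[
p_\Theta(\omega)=\frac{\pi^{-d}2^{-l}}{1+4^{-l}\omega_1^2}\prod_{j=2}^d\frac1{1+\omega_j^2}.
\]
These densities are moderate with a common constant, and $\int p_\Theta^q=C_q2^{l(1-q)}$. The mixture $p$ is proportional to $\sum_\Theta w_\Theta p_\Theta$. So $p$ is moderate, and $\int p^q<\infty$ by \eqref{e:sum}.

We also have $p_\Theta\ge c2^{-l}$ on every unit cube that meets $[1,2]\Theta$. By \eqref{e:spread}, $F(Q)\le C\inf_Qp$ for all unit cubes $Q$. Since $p$ is moderate and $\widehat\chi$ decays rapidly,
\[
\EE|\widehat{\chi f}|^2=F*|\widehat\chi|^2\le Cp.
\]
Apply Lemma \ref{lem:rate} with $h=\chi f$ and $q$ close to $1-\beta$.
\end{proof}

\section{Conclusion and future work}

For a regression function with jumps, a refitted STIT forest should cut parallel to the jump set. It then reaches the best constant available to linear methods. Several problems remain.

First, Theorem \ref{thm:risk} includes the exact risk of the usual averaged forest, but we have not determined the $\phi$ that minimizes it. This calls for more information on $K_0$ than we have used.

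Second, for a non-uniform design the best bandwidth varies with position. Can the non-stationary intensity measures proposed in \cite{OT} attain the best linear constant in that case?

Third, our loss for classification is the squared error of the class probability. The optimal directions for the misclassification rate may be different.

Finally, Theorems \ref{thm:polytope} and \ref{thm:universal} lose a factor $n^{o(1)}$, use many trees, and take the law of the cuts as given. It would be useful to find the exact rates, and to learn that law from the data as in Corollary \ref{cor:holdout}.

\end{document}
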